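# When can linear energy transfer be changed without changing the physical dose? Fixed beams, arcs and range errors in the Bragg–Kleeman model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi-level proton treatment planning tries to improve the product LETxD of linear energy transfer (LET) and dose while giving up nothing in physical dose. We study when LETxD can change although the dose does not. We use the continuous Bragg–Kleeman model: straight tracks in water, range proportional to $E^p$ with $1<p<2$, and stopping points chosen freely in a convex region.

For finitely many beams, the dose around this region determines the plan. A dose change of size $\delta$ in $L^1$ permits a LETxD change of order at most $\delta^{2-p}$ for one beam and $(\log(1/\delta))^{1-2/p}$ for several. These orders are attained when one beam, respectively two beams, have density bounded below on a common ball. For a continuous arc, however short, the opposite holds. A smooth signed plan can combine the dose of one smooth plan with the LETxD of another exactly when two moment conditions hold. As a consequence, an arc plan whose density is bounded below on an open set can be replaced by a nonnegative plan that has the same dose everywhere and moves LETxD from the surrounding tissue into a small ball.

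Fixing the dose in all of space for an interval of range errors removes this freedom. We also find the exact Pareto front of range robustness, dose uniformity and guaranteed LET at a single point. Finally, we bound the LET that any beam arrangement can maintain throughout a uniformly irradiated ball. For $p=1.77$ this bound is sharp within a factor of 1.14.

**Keywords**— bi-level optimization, proton therapy, linear energy transfer, arc therapy, range robustness, fractional integrals

## 1 Introduction

The biological effect of protons grows with their LET. Planners therefore want to move high LET out of risk structures while keeping a dose distribution that has already been accepted. In [Schubert and Teichert, 2023], this aim is expressed as the bi-level problem

$$\min_{\mu\in \mathcal X}\ \phi(\mu)\quad\text{s.t.}\quad F(\mu)\le F(\mu^*),\quad \mu^*\text{ Pareto efficient for }F\text{ on }\mathcal X. \tag{1}$$

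Here the vector $F$ evaluates dose and the vector $\phi$ evaluates LETxD. The authors reduce (1) to a single level and approximate its Pareto front by permitting a small trade-off between the levels. What the upper level can achieve depends on a prior question: how much freedom does the dose leave to LET?

Planning studies suggest that there is a good deal. Grassberger et al. found plans with similar dose and markedly different LET [Grassberger et al., 2011]. Unkelbach et al. exploited this in a reoptimization step [Unkelbach et al., 2016].

Additional gains have been reported for proton arcs [Bertolet and Carabe, 2020], [Li et al., 2021]. On the other hand, [Fredriksson et al., 2023] identified for carbon ions a conflict between range robustness, uniform dose and high LET, which they named the LET trilemma.

Analytic models describe individual beams. The power law model and its flat spread-out Bragg peak appear in [Bortfeld and Schlegel, 1996]. Straggling was added in [Bortfeld, 1997], and LET was computed in [Wilkens and Oelfke, 2003]. A recent treatment by transport equations is [Ashby et al., 2024]. To our knowledge, no earlier work characterizes which dose and LET distributions can occur together.

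We show that, in the power law model, the answer depends on the mode of delivery.

- With finitely many beams, dose determines LETxD. We find the exact order of stability (Theorem 2.1).
- With an arc, the only linear relations between the two are the proton count per direction and the total range, both taken slice by slice (Theorem 2.2). Under a local positivity assumption, this gives improvements of LETxD at exactly zero dose cost (Corollary 3.2).
- With any beams, the dose in all of space under an interval of range errors determines LETxD (Theorem 2.3).
- Nonnegativity of the plan imposes explicit ceilings on LET that no beam arrangement can exceed (Theorems 2.4 and 2.5).

Several tools are classical. We use the Marchaud formula and other identities of fractional calculus [Samko et al., 1993]. Unique continuation with logarithmic stability is familiar for the fractional Laplacian [Ghosh et al., 2020], [Rüland and Salo, 2020]. Our additional difficulty is that only the sum of several overlapping beams is observed. We separate them by a sweeping argument in the spirit of Holmgren's theorem, and we prove sharpness with Ehrenpreis cutoffs; for both see [Hörmander, 1990]. Our differential identity for arcs is a relative of John's equation for line integrals [John, 1938].

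Section 2 introduces the model and contains the theorems. Section 3 applies them to problem (1) and evaluates the constants for water. Section 4 discusses the limits of the model. Two auxiliary lemmas are proved in the appendix.

## 2 Materials and Methods

### 2.1 Terms and Definitions

Fix $1<p<2$; for water, $p\approx1.77$. Put

$$\alpha=1/p,\qquad \kappa=1-\alpha,\qquad \beta=\alpha-\kappa=2/p-1 .$$

All three numbers lie in $(0,1)$.

**Assumption 2.1.** *Protons move on straight lines in water, lose energy continuously and undergo no nuclear reactions. Their range is proportional to the $p$-th power of their energy.*

A proton with residual range $t$ then has stopping power $S(t)=S_1t^{-\kappa}$. It contributes $S(t)$ to the dose and $S(t)^2$ to LETxD. Up to constants, these are $k_\alpha(t)$ and $k_\beta(t)$, where

$$k_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)\quad(t>0),\qquad k_\gamma(t)=0\quad(t\le0).$$

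We have $k_\gamma*k_{\gamma'}=k_{\gamma+\gamma'}$ for $\gamma,\gamma'>0$. For $0<\gamma<1$ and $s,t>0$,

$$\|k_\gamma-k_\gamma(\cdot-s)\|_{L^1(\mathbb R)}=\frac{2s^\gamma}{\Gamma(\gamma+1)},\qquad |k_\gamma^{(l)}(t)|\le l!\,t^{-l}k_\gamma(t). \tag{2}$$

The admissible stopping points form a compact convex set $T\subset\mathbb R^3$ with nonempty interior. The body is a bounded open convex set $\Omega\supset T$.

**Definition 2.1.** *A beam configuration is a finite measure $\sigma$ on the unit sphere. For $m$ fixed beams, it is counting measure on distinct directions $\theta_1,\dots,\theta_m$. For an arc, it is the measure $da$ on the directions $\theta(a)=(\cos a,\sin a,0)$, $a\in I$, where $I\subset\mathbb R/2\pi\mathbb Z$ is nonempty, open and connected.*

**Definition 2.2.** *A signed plan is a real function $\lambda(x,\theta)\in L^1(dx\,d\sigma)$ that vanishes for $x\notin T$. A plan is a nonnegative signed plan. We set*

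$$K^\gamma_\theta f(x)=\int_0^\infty f(x+t\theta)k_\gamma(t)\,dt,\qquad K^\gamma\lambda=\int K_\theta^\gamma\lambda(\cdot,\theta)\,d\sigma(\theta).$$

*The dose is $D\lambda=K^\alpha\lambda$, and the LETxD is $Q\lambda=K^\beta\lambda$.*

A plan gives the density of protons that travel in direction $\theta$ and stop at $x$. Its dose-averaged LET in physical units is

$$\mathrm{LET}_d=S_1\frac{\Gamma(\beta)}{\Gamma(\alpha)}\cdot\frac{Q}{D}. \tag{3}$$

For $0<\gamma<1$, the operator $K_\theta^\gamma$ is bounded from $L^1(\mathbb R^3)$ to $L^1$ of any bounded set. It has the locally integrable Fourier multiplier $(-i\theta\cdot\xi)^{-\gamma}$, with the principal branch.

**Definition 2.3.** *Under the range error $s\in\mathbb R$, every proton stops a distance $s$ earlier. The resulting dose is*

$$D_s\lambda(x)=\iint\lambda(x+t\theta,\theta)\,k_\alpha(t-s)\,dt\,d\sigma(\theta).$$

The following classical identities are verified in the appendix.

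**Lemma 1.** *(a) For $t>0$,*

$$k_\beta(t)=\frac{\kappa}{\Gamma(\alpha)}\int_0^\infty\frac{k_\alpha(t)-k_\alpha(t-s)}{s^{1+\kappa}}\,ds .$$

*The integral of the absolute value of the integrand is a finite constant multiple of $k_\beta(t)$.*

*(b) For $w<y_0<y$,*

$$k_\kappa(y-w)=\int_w^{y_0}P(y,z)k_\kappa(z-w)\,dz,\qquad P(y,z)=\frac{\sin\pi\kappa}{\pi(y-z)}\Big(\frac{y-y_0}{y_0-z}\Big)^{\kappa}.$$

*(c) For $|s|<h$,*

$$\int_{-h}^s k_\kappa(s-z)(h^2-z^2)^{\alpha/2-1}dz=\frac{\Gamma(\alpha/2)}{\Gamma(1-\alpha/2)}(2h)^{-\kappa}(h^2-s^2)^{-\alpha/2}.$$

By (a) and Fubini's theorem, at every $x$ with $Q|\lambda|(x)<\infty$ we have

$$Q\lambda(x)=\frac{\kappa}{\Gamma(\alpha)}\int_0^\infty\frac{D\lambda(x)-D_s\lambda(x)}{s^{1+\kappa}}\,ds. \tag{4}$$

For every configuration, LETxD is thus a fractional derivative of the dose with respect to the range error.

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on $p$, the geometry and the reference plan, but not on the tolerance $\delta$.

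### 2.2 Fixed beams

**Definition 2.4.** *The LET freedom of a plan $\mu$ at dose tolerance $\delta$ is*

$$\omega_\mu(\delta)=\sup\big\{\|Q\mu'-Q\mu\|_{L^1(\Omega)}:\ \mu'\text{ a plan},\ \|D\mu'-D\mu\|_{L^1(\Omega)}\le\delta\big\}.$$

**Theorem 2.1.** *Consider $m$ fixed beams.*

*(i) A signed plan whose dose vanishes almost everywhere in $\Omega\setminus T$ is zero.*

*(ii) For every plan $\mu$ and $0<\delta\le1/2$,*

$$\omega_\mu(\delta)\le C\,\delta^{2-p}\quad(m=1),\qquad \omega_\mu(\delta)\le C\,\big(\log\tfrac1\delta\big)^{-\beta}\quad(m\ge2).$$

*(iii) Suppose that $\min(m,2)$ of the densities $\mu(\cdot,\theta_j)$ are bounded below by a positive constant on a common ball. Then, for small $\delta$, the reverse inequality in (ii) holds with some $c>0$ in place of $C$.*

Write $\lambda_j=\lambda(\cdot,\theta_j)$ and $d_j=K^\alpha_{\theta_j}\lambda_j$. The main step is to show that the doses of different beams cannot cancel outside $T$, however much they overlap in $\Omega$.

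**Lemma 2.** *For each compact $V\subset\mathbb R^3\setminus T$ there are $C,c>0$ with the following property. If $\|\lambda\|_1\le1$, $0<\delta\le1$ and $\|D\lambda\|_{L^1(\Omega\setminus T)}\le\delta$, then $\|d_j\|_{L^1(V)}\le C\delta^c$ for all $j$.*

*Proof.* Fix $j$. Call $x\notin T$ *good* if such an estimate holds on some neighborhood of $x$, uniformly in $\lambda$ and $\delta$. Otherwise call it *bad*. The good points form an open set. By compactness, it suffices to show that there are no bad points.

*A propagation rule.* Let $x_0\notin T$, let $J\subset\{1,\dots,m\}$, and choose $v_i\in\{\theta_i,-\theta_i\}$ for $i\in J$. Assume the following.

1. On a fixed neighborhood of $x_0$, we have $d_j=R+\sum_{i\in J}\pm d_i$ with $\|R\|_{L^1}\le\delta$.
2. For all small $h>0$, all points $x_0+\sum_{i\in J'}t_iv_i$ with $\emptyset\ne J'\subset J$ and $t_i\in[h,2h]$ are good.

We claim that $x_0$ is good.

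Choose $r>0$ so that $B=B(x_0,r)$ lies in the given neighborhood and has distance at least $r$ from $T$. Fix $h$ as in condition 2 with $12^m\cdot2h/r\le1/e$.

For $N\ge1$, let $c_0,\dots,c_N$ be the Lagrange weights that extrapolate from the nodes $s_l=h(1+l/N)$ to $0$. They satisfy

$$\sum_l|c_l|\le\sum_l\frac{(2N)^N}{l!\,(N-l)!}\le(4e)^N\le11^N.$$

Put $E_if(x)=\sum_lc_lf(x+s_lv_i)$. By the Hermite–Genocchi formula for the interpolation error, $|(1-E_i)f(x)|$ is at most $(2h)^{N+1}/(N+1)!$ times a fixed average of $|\partial_{v_i}^{N+1}f(x+tv_i)|$ over $0\le t\le2h$. On almost every line through $B$ in direction $\theta_i$, (2) gives

$$|\partial_{v_i}^{N+1}d_i|\le(N+1)!\,r^{-N-1}K^\alpha_{\theta_i}|\lambda_i|.$$

The operators $E_i$ commute. The product $\Pi=\prod_{i\in J}(1-E_i)$ is the identity plus a combination of translations by the vectors in condition 2. The absolute values of its coefficients sum to at most $12^{mN}$.

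Choose a ball $B'$ about $x_0$, of radius at most $r/2$, whose translates by all vectors in condition 2 lie in one compact set of good points. This choice does not depend on $N$. Applying the factor $1-E_i$ first gives

$$\|\Pi d_i\|_{L^1(B')}\le C\,12^{mN}(2h/r)^{N+1}\le Ce^{-N}\qquad(i\in J).$$

Since $d_j=(1-\Pi)d_j+\Pi R+\sum_{i\in J}\pm\Pi d_i$ on $B'$, it follows that

$$\|d_j\|_{L^1(B')}\le C\,12^{mN}\delta^c+Ce^{-N}.$$

Taking $N=1+\lfloor c'\log(1/\delta)\rfloor$ with $c'$ small proves the claim.

*Propagation along the beam.* Apply the rule with $J=\{j\}$ and $R=0$. On a line parallel to $\theta_j$, a bad point cannot be an endpoint of an interval of good points. Hence each component of such a line outside $T$ is entirely good or entirely bad.

*Propagation across the beam.* Suppose that bad points exist. They lie in the closed set $T-[0,\infty)\theta_j$, because $d_j$ vanishes outside it. Each of them therefore lies on a bad half-line that ends on $T$.

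Choose $r_0>0$ such that $\Sigma=\{x:\operatorname{dist}(x,T)=r_0\}$ lies in $\Omega$. Every bad half-line meets $\Sigma$. Let $J=\{i:\theta_i\ne\pm\theta_j\}$, and choose $\mathbf e\perp\theta_j$ with $\mathbf e\cdot\theta_i\ne0$ for all $i\in J$. Let $x_0$ maximize $\mathbf e\cdot x$ over the compact set of bad points in $\Sigma$. Then every $x\notin T$ with $\mathbf e\cdot x>\mathbf e\cdot x_0$ is good.

By convexity, $x_0\notin T+[0,\infty)\theta_j$. A beam with direction $-\theta_j$ thus gives no dose near $x_0$, and there $d_j=D\lambda-\sum_{i\in J}d_i$. Choose the signs of the $v_i$ so that $\mathbf e\cdot v_i>0$. The rule shows that $x_0$ is good, a contradiction. $\square$

*Proof of Theorem 2.1.* **Moments and part (i).** Let $\lambda$ and $\delta$ be as in Lemma 2, and fix $j$. Write $x=y+u\theta_j$ with $y\perp\theta_j$. Choose the origin and $\ell\ge1$ so that $0\le u\le\ell$ on $T$. Put $M_l(y)=\int u^l\lambda_j(y+u\theta_j)\,du$.

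For a measurable function $b$ with $|b|\le1$, define

$$G(\zeta)=\iint b(y)\,\lambda_j(y+u\theta_j)(1+u\zeta)^{\alpha-1}du\,dy.$$

This function is holomorphic and bounded by 2 on $\operatorname{Re}\zeta>-1/(2\ell)$. For $1\le\zeta\le2$,

$$G(\zeta)=\Gamma(\alpha)\zeta^{\alpha-1}\int b(y)\,d_j(y-\theta_j/\zeta)\,dy.$$

Lemma 2 gives $\|G\|_{L^1[1,2]}\le C\delta^c$. As $G'$ is bounded on $[1,2]$, the supremum there is at most $C\delta^{c/2}$. By the two-constants theorem, $|G|\le C\delta^{c}$ on $|\zeta|\le1/(4\ell)$, with a new $c>0$.

The $l$-th Taylor coefficient of $G$ at $0$ is $\binom{\alpha-1}{l}\int bM_l\,dy$, and $|\binom{\alpha-1}{l}|\ge\kappa^l$. Cauchy's estimate with $b=\operatorname{sign}M_l$ yields

$$\int|M_l(y)|\,dy\le C^{\,l+1}\delta^c\qquad(l\ge0). \tag{5}$$

If the dose vanishes in $\Omega\setminus T$, we may let $\delta\to0$. All moments then vanish on almost every line, so $\lambda_j=0$. This proves (i).

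**Part (ii).** Every proton travels at least $\operatorname{dist}(T,\partial\Omega)$ inside $\Omega$. Hence $\|D\mu'\|_{L^1(\Omega)}\ge c\|\mu'\|_1$ for all plans. The differences $\mu'-\mu$ in Definition 2.4 are therefore bounded in $L^1$. After scaling, it suffices to bound $Q\lambda$ when $\|\lambda\|_1\le1$ and $\|D\lambda\|_{L^1(\Omega)}\le\delta$.

Let $|g|\le1$, with $g=0$ outside $\Omega$. Then $\int gK^\beta_{\theta_j}\lambda_j=\int\lambda_jK^\beta_{-\theta_j}g$. By (2), the function $K^\beta_{-\theta_j}g$ is uniformly bounded and uniformly $\beta$-Hölder on lines parallel to $\theta_j$. By Jackson's theorem, on $0\le u\le\ell$ it lies within $CN^{-\beta}$ of a polynomial of degree $N$. This polynomial is bounded on $[0,\ell]$, so its coefficients are at most $C^N$. Integrating over the lines and using (5) gives

$$\|Q\lambda\|_{L^1(\Omega)}\le CN^{-\beta}+C^N\delta^c .$$

The choice $N=1+\lfloor c'\log(1/\delta)\rfloor$, with $c'$ small, proves the logarithmic bound.

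For one beam, $D_s\lambda(x)=D\lambda(x+s\theta_1)$. If $x\in\Omega$, $s>0$ and $x+s\theta_1\notin\Omega$, this is zero by convexity. Together with (2), we get

$$\|D\lambda-D_s\lambda\|_{L^1(\Omega)}\le C\min(s^\alpha,\delta).$$

Inserting this in (4) gives the bound $C\delta^{\beta/\alpha}=C\delta^{2-p}$.

**Part (iii).** Let $B(0,2r)$ be the given ball. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $B(0,3r/4)$ and equal to 1 on $B(0,r/2)$. Fix a smooth probability density $b$ supported in $B(0,r/4)$. Obtain $\chi_N$ by convolving $\chi$ with $N$ copies of $N^3b(N\,\cdot)$. Then $\chi_N$ is supported in $B(0,r)$, equals 1 on $B(0,r/4)$, and satisfies

$$|\widehat{\chi_N}|\le|\widehat\chi|,\qquad|\partial_\theta^l\chi_N|\le(CN)^l\quad(l\le N).$$

First let $m\ge2$, with $\theta_1,\theta_2$ the beams from the hypothesis. Choose $\mathbf e$ so that $\mathbf e\cdot\theta_1$ and $\mathbf e\cdot\theta_2$ are nonzero and distinct. Put $\varphi(x)=\chi_N(x)e^{in\mathbf e\cdot x}$, where $n=C_1N$ and $C_1$ is a large constant.

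For $\theta\in\{\theta_1,\theta_2\}$ and $0<\gamma<1$, define $K_\theta^{-\gamma}\varphi=-K_\theta^{1-\gamma}\partial_\theta\varphi$. The convolution rule for the kernels gives

$$K^\alpha_\theta K_\theta^{-\alpha}\varphi=\varphi,\qquad K_\theta^\beta K_\theta^{-\alpha}\varphi=K_\theta^{-\kappa}\varphi.$$

The multiplier $(-i\theta\cdot\xi)^\gamma$ of $K_\theta^{-\gamma}$ is $\gamma$-Hölder in $\xi$, and $\int|\xi|^\gamma|\widehat\chi|\,d\xi<\infty$. Therefore, uniformly in $x$ and $N$,

$$K_\theta^{-\gamma}\varphi=(-in\,\mathbf e\cdot\theta)^\gamma\varphi+O(1). \tag{6}$$

For $|x|\ge2r$ we have $K_\theta^{-\alpha}\varphi(x)=\int_r^\infty\varphi(x+t\theta)k_\kappa'(t)\,dt$. Integrate by parts $N$ times against the exponential. By (2) and the bounds on $\chi_N$,

$$|K_\theta^{-\alpha}\varphi(x)|\le C(CN/n)^N\le Ce^{-N}\qquad(|x|\ge2r), \tag{7}$$

once $C_1$ is large. Along a ray in direction $\theta$ that starts in $\Omega$, this function also vanishes beyond distance $\operatorname{diam}\Omega$.

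Now set

$$\lambda_j=(-1)^{j+1}c_1n^{-\alpha}\,\mathbf 1_{B(0,2r)}\operatorname{Re}K^{-\alpha}_{\theta_j}\varphi\qquad(j=1,2),$$

and $\lambda_j=0$ otherwise. By (6), $\mu+\lambda$ is a plan for a small $c_1>0$ independent of $N$. By (6) and (7), uniformly on $\Omega$,

$$D\lambda=O(e^{-N}),\qquad Q\lambda=c_1n^{-\beta}\operatorname{Re}(w\varphi)+O(n^{-\alpha}),$$

where $w=(-i\mathbf e\cdot\theta_1)^\kappa-(-i\mathbf e\cdot\theta_2)^\kappa\ne0$. Since $\varphi$ is a plane wave on $B(0,r/4)$, we obtain $\|Q\lambda\|_{L^1(\Omega)}\ge cN^{-\beta}$ for large $N$. Take $N=\lceil\log(C/\delta)\rceil$.

For $m=1$, use $\lambda_1$ alone. Then $D\lambda=O(N^{-\alpha})$, and again $\|Q\lambda\|_{L^1(\Omega)}\ge cN^{-\beta}$. Take $N=\lceil C\delta^{-1/\alpha}\rceil$. $\square$

### 2.3 Arcs

In this section $\sigma$ is an arc. Here we can also allow for range straggling and spot size. Fix $w_1,w_2\ge0$. Before applying $K^\gamma_\theta$, we convolve with a centered Gaussian that has standard deviation $w_1$ along $\theta$ and $w_2$ across it. We keep the symbols $K^\gamma$, $D$ and $Q$ for the resulting operators. The choice $w_1=w_2=0$ is the model of Section 2.1.

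**Definition 2.5.** *A signed plan is smooth if it belongs to $C_c^\infty(\operatorname{int}T\times I)$. A smooth signed plan $\nu$ is balanced if*

$$\iint\nu\,dx_1dx_2=0\ \ \text{for all }(x_3,a),\qquad\iiint(\theta(a)\cdot x)\,\nu\,dx_1dx_2\,da=0\ \ \text{for all }x_3.$$

Two plans have a balanced difference if, in each slice, they use the same number of protons from each direction and have the same total range. Range is measured here from a plane perpendicular to the beam.

**Theorem 2.2.** *Let $\mu_1,\mu_2$ be smooth signed plans for an arc. There is a smooth signed plan $\mu$ with*

$$D\mu=D\mu_1\quad\text{and}\quad Q\mu=Q\mu_2\quad\text{on all of }\mathbb R^3$$

*if and only if $\mu_2-\mu_1$ is balanced.*

Write $\theta'=d\theta/da$, and introduce the operators

$$X=\theta\cdot\nabla_x,\qquad Y=\theta'\cdot\nabla_x,\qquad Z=X\partial_a+(w_1^2-w_2^2)X^2Y.$$

The next lemma shows that $Z\psi$ and $Y\psi$ have proportional effects. The factor is different for dose and for LETxD.

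**Lemma 3.** *For every smooth signed plan $\psi$ and $0<\gamma<1$,*

$$K^\gamma Z\psi=(\gamma-1)K^\gamma Y\psi .$$

*Proof.* Fix $\xi$ with $(\xi_1,\xi_2)\ne0$. Put $\tau=\theta\cdot\xi$ and $\tau'=\theta'\cdot\xi$, so that $\partial_a\tau=\tau'$ and $\partial_a\tau'=-\tau$. The multiplier belonging to the angle $a$ is

$$h_\gamma=(-i\tau)^{-\gamma}\exp\big(-\tfrac12w_1^2\tau^2-\tfrac12w_2^2(\tau'^2+\xi_3^2)\big).$$

The zeros of $\tau$ are simple. Hence $\tau h_\gamma$ is absolutely continuous in $a$, with

$$\partial_a(\tau h_\gamma)=\tau'h_\gamma\big(1-\gamma-(w_1^2-w_2^2)\tau^2\big).$$

Multiply by $i\widehat\psi(\xi,a)$ and integrate by parts in $a$. Since $X$ and $Y$ have the multipliers $i\tau$ and $i\tau'$, the result is the Fourier transform of the assertion. Both sides of the assertion are continuous in $x$, so they agree everywhere. $\square$

**Lemma 4.** *Every balanced $\nu$ can be written as $\nu=Y\psi_1+Z\psi_2$ with smooth signed plans $\psi_1,\psi_2$.*

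The proof is given in the appendix.

*Proof of Theorem 2.2.* Suppose that $\nu=\mu_2-\mu_1$ is balanced. With $\psi_1,\psi_2$ from Lemma 4, put

$$\psi=-\frac{\psi_1+(\beta-1)\psi_2}{\kappa},\qquad\lambda=Z\psi+\kappa Y\psi. \tag{8}$$

Lemma 3 gives

$$D\lambda=(\alpha-1+\kappa)K^\alpha Y\psi=0,\qquad Q\lambda=-\kappa K^\beta Y\psi=Q\nu.$$

Thus $\mu=\mu_1+\lambda$ has the required properties.

For the converse, it suffices to show that a smooth $\lambda$ with $K^\gamma\lambda=0$ is balanced. We can then apply this to $\mu-\mu_1$ with $\gamma=\alpha$, and to $\mu-\mu_2$ with $\gamma=\beta$.

Let $\tilde\lambda$ be $\lambda$ after the Gaussian convolution, and fix a slice $x_3=z$. For $f\in C_c^\infty(\mathbb R^2\setminus\{0\})$, put $\Phi(y,a)=\int f(y-t\theta(a))k_\gamma(t)\,dt$. Both $\Phi$ and $\nabla_y\Phi$ are bounded. Testing $K^\gamma\lambda=0$ in the slice against $f(s\,\cdot)$ gives

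$$\iint\tilde\lambda(y,z,a)\,\Phi(sy,a)\,dy\,da=0\qquad(s>0).$$

Let $s\to0$. By choosing $f$ as a radial bump times an angular factor, we can make $\Phi(0,\cdot)$ any smooth function. This proves the first balance condition for $\tilde\lambda$.

Next take $f(y)=f_0(|y|)$ with a nonzero bump $f_0\ge0$, and differentiate at $s=0$. We have $\nabla_y\Phi(0,a)=\theta(a)\int f_0k_\gamma'\,dt$, and the integral is nonzero. This proves the second condition for $\tilde\lambda$.

The two moments of $\tilde\lambda$ are those of $\lambda$, convolved in $z$ with a Gaussian. This convolution is injective, so $\lambda$ is balanced. $\square$

### 2.4 Range robustness

We return to $w_1=w_2=0$. The freedom found for arcs disappears if the dose is also fixed under small range errors.

**Theorem 2.3.** *For any beam configuration, let two plans have the same dose $D_s$ almost everywhere on $\mathbb R^3$ for all $s$ in a nonempty open interval. Then they have the same LETxD almost everywhere.*

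*Proof.* Let $\lambda$ be their difference. By Fubini's theorem, $(-i\theta\cdot\xi)^{-\alpha}\widehat\lambda(\xi,\theta)\,d\sigma(\theta)$ is a finite complex measure for almost every $\xi$. Let $\eta_\xi$ be its image under $\theta\mapsto\theta\cdot\xi$. Then

$$\widehat{D_s\lambda}(\xi)=\int e^{is\tau}d\eta_\xi(\tau).$$

For almost every $\xi$, this vanishes at all rational $s$ in the interval. It is entire in $s$ because $\eta_\xi$ has compact support. Hence $\eta_\xi=0$, and $\widehat{Q\lambda}(\xi)=\int(-i\tau)^\kappa d\eta_\xi(\tau)=0$. $\square$

In practice the dose is only required to stay in a band. We now determine exactly how much LET such a band permits at one point.

**Definition 2.6.** *A residual range spectrum is a finite nonnegative measure $\eta$ on $\mathbb R$ with bounded support. Its dose and LETxD under the range error $s$ are*

$$d(s)=\int k_\alpha(t-s)\,d\eta(t),\qquad q(s)=\int k_\beta(t-s)\,d\eta(t).$$

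At a point $x$, a plan has the spectrum with density $\int\mu(x+t\theta,\theta)\,d\sigma(\theta)$. Conversely, a single beam can produce any spectrum that has a density, provided that $T$ is long enough. The definition also covers heterogeneous anatomy, with $t$ and $s$ read as water-equivalent lengths.

**Theorem 2.4.** *Let $\rho>0$ and $A,B\ge0$. Put $f(y)=\max\{0,A+B-k_\alpha(y)\}$ for $y>0$ and $f(y)=0$ otherwise, and let*

$$E^*=\sum_{j\ge1}B^{j-1}\,k_{j\kappa}*f .$$

*There is a spectrum with*

$$1\le d(s)\le H\quad\text{and}\quad q(s)\ge A+B\,d(s)\qquad\text{for all }|s|<\rho \tag{9}$$

*if and only if $H\ge1+E^*(2\rho)$. In that case, the spectrum can be chosen to have a density.*

The choice $B=0$ prescribes a minimal LETxD. The choice $A=0$ prescribes a minimal dose-averaged LET.

*Proof.* Use the variable $y=\rho-s$ and reflect $\eta$ accordingly. Then $d=k_\alpha*\eta$, $q=k_\beta*\eta$ and $d=k_\kappa*q$, and (9) concerns $0<y<2\rho$. The series for $E^*$ converges locally uniformly, since its $j$-th term is at most $(A+B)B^{j-1}y^{j\kappa}/\Gamma(j\kappa+1)$. Both $f$ and $E^*$ are nondecreasing and locally Lipschitz, and

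$$E^*=k_\kappa*(f+BE^*).$$

For sufficiency, let $g=f+BE^*$. Give $\eta$ the nonnegative density $k_\kappa+k_{1-\beta}*g'$ on $(0,2\rho)$. On this interval, $d=1+E^*$ and $q=k_\alpha+f+BE^*\ge A+Bd$.

For necessity, there is nothing to prove if $f$ vanishes on $(0,2\rho)$. Otherwise let $y_0\in(0,2\rho)$ solve $k_\alpha(y_0)=A+B$. For $y>y_0$, Lemma 1(b) and Tonelli's theorem turn $d=k_\kappa*q$ into

$$d(y)=\int_{y_0}^yk_\kappa(y-z)q(z)\,dz+\int_{-\infty}^{y_0}P(y,z)d(z)\,dz. \tag{10}$$

The same formula holds for the pair $(k_1,k_\alpha)$ in place of $(d,q)$, since $k_1=k_\kappa*k_\alpha$.

Let $E=d-1$ on $(y_0,2\rho)$ and $E=0$ elsewhere. On $(-\infty,y_0]$ we have $d\ge k_1$. On $(y_0,2\rho)$ we have $q-k_\alpha\ge f+BE$. As $P\ge0$, subtracting the two instances of (10) gives

$$E\ge k_\kappa*(f+BE)\quad\text{on }(0,2\rho).$$

Since $E\ge0$, iteration yields $E\ge E^*$ there. Letting $y\uparrow2\rho$ gives $H\ge1+E^*(2\rho)$. $\square$

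### 2.5 A ceiling set by the size of the target

Even without robustness requirements, nonnegativity limits the LET that can be maintained throughout a volume.

**Theorem 2.5.** *For every beam configuration, every plan $\mu$ and every closed ball $V$ of radius $R$,*

$$\operatorname*{ess\,inf}_VQ\mu\ \le\ 2^\kappa\,\frac{\Gamma(2+\kappa/2)}{\Gamma(2-\kappa/2)}\,R^{-\kappa}\operatorname*{ess\,sup}_VD\mu .$$

*If $\sigma$ is surface measure on the sphere and $V\subset\operatorname{int}T$, then for each $\varepsilon>0$ some plan has $D\mu=1$ and $Q\mu\ge2R^{-\kappa}/\Gamma(3-\kappa)-\varepsilon$ on $V$.*

*Proof.* Center $V$ at the origin. Inside $V$, put $f=(R^2-|x|^2)^{\alpha/2-1}$ and $g=(R^2-|x|^2)^{-\alpha/2}$, and extend both by zero. Every chord has half-length at most $R$. Lemma 1(c) therefore gives, for every $\theta$,

$$K^\kappa_{-\theta}f\ge\frac{\Gamma(\alpha/2)}{\Gamma(1-\alpha/2)}(2R)^{-\kappa}g.$$

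Multiply by $K^\beta_\theta\mu(\cdot,\theta)\ge0$ and integrate over $x$ and $\theta$. Since $K_\theta^\kappa K_\theta^\beta=K_\theta^\alpha$,

$$\int f\,D\mu\ge\frac{\Gamma(\alpha/2)}{\Gamma(1-\alpha/2)}(2R)^{-\kappa}\int g\,Q\mu .$$

The upper bound now follows from $\int_V(R^2-|x|^2)^b\,dx=\pi^{3/2}R^{2b+3}\,\Gamma(b+1)/\Gamma(b+\tfrac52)$.

For the second assertion, aim all protons at the center. For each $\theta$, place stopping points at $-r\theta$ with linear density $r^{2-\alpha}$, for $0<r<R+h$. For $0<|x|<R+h$, the kernel $k_\gamma$ then produces

$$|x|^{-2}\int_0^{|x|}r^{2-\alpha}k_\gamma(|x|-r)\,dr=\frac{\Gamma(3-\alpha)}{\Gamma(3-\alpha+\gamma)}|x|^{\gamma-\alpha}.$$

So the dose is constant there, and $Q/D\ge2(R+h)^{-\kappa}/\Gamma(3-\kappa)$. Convolve in $x$ with a probability density supported in $B(0,h)$. For small $h$ this gives a plan, and both properties persist on $V$. It remains to normalize the dose. $\square$

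## 3 Results

We first apply the theory to problem (1), and then evaluate the two ceilings for water.

### 3.1 The bi-level problem with fixed beams

**Corollary 3.1.** *Consider finitely many beams and a convex set $\mathcal X$ of plans. Let the $F_i$ be convex functions of the dose, finite on $\mathcal X$. Suppose that one of them is a strictly convex function of the dose on $\Omega\setminus T$. If $\mu^*$ is Pareto efficient for $F$, then $\mu^*$ is the only plan $\mu\in\mathcal X$ with $F(\mu)\le F(\mu^*)$.*

*Proof.* If such a $\mu$ had a different dose on $\Omega\setminus T$, then $(\mu+\mu^*)/2$ would dominate $\mu^*$. So the doses agree there, and Theorem 2.1(i) gives $\mu=\mu^*$. $\square$

One quadratic objective on all normal tissue therefore leaves the upper level no choice once the lower level solution is selected. The examples in [Schubert and Teichert, 2023] have dose objectives in two organs only, so the corollary does not apply to them. Theorem 2.1(i) still shows that, in our model, any LETxD gain with fixed beams changes the dose somewhere outside $T$.

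### 3.2 The bi-level problem with an arc

**Corollary 3.2.** *Let $\mu$ be an arc plan with $\mu\ge c>0$ on $V\times I'$, where $V\subset T$ is an open ball and $I'\subset I$ is an open subarc.*

*(i) For every balanced $\nu$ supported in $V\times I'$ and all small $\varepsilon>0$, there is a plan $\mu'$ with $D\mu'=D\mu$ and $Q\mu'=Q\mu+\varepsilon Q\nu$ on $\mathbb R^3$.*

*(ii) Let $w_1=w_2=0$, and let $M\subset V\times I'$ be compact. There is a plan $\mu'$ with $D\mu'=D\mu$ on $\mathbb R^3$ and $Q(\mu'-\mu)\le0$ everywhere outside $V$. The inequality is strict at every point $y-t\theta(a)\notin V$ with $(y,a)\in M$ and $t>0$. The total LETxD removed outside $V$ is added inside $V$.*

*Proof.* For (i), apply Theorem 2.2 with $\overline V$ and $I'$ in place of $T$ and $I$. The signed plan $\lambda$ from (8) is bounded and supported in $V\times I'$. Hence $\mu'=\mu+\varepsilon\lambda$ is nonnegative for small $\varepsilon$.

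For (ii), choose $\psi\in C_c^\infty(V\times I')$ with $\psi\ge0$ and $\psi>0$ on $M$. Then $\nu=-X^2\psi$ is balanced. For $x\notin V$, two integrations by parts give

$$Q\nu(x)=-\iint\psi(x+t\theta(a),a)\,k_\beta''(t)\,dt\,da.$$

Since $k_\beta''>0$ on $(0,\infty)$, the assertions about signs follow from (i). Finally, $K^\beta_\theta X^2\psi$ is integrable. Along each line in direction $\theta$, it is the derivative of a function that tends to zero at both ends. Hence $\int_{\mathbb R^3}Q\nu=0$. $\square$

Suppose that $\mathcal X$ and $F$ depend on the dose alone. Then the plan in (ii) has the same feasibility and the same lower level values as $\mu$. It lowers LETxD in all organs outside $V$ that these protons cross, and raises it in none.

The effect survives discretization of the arc up to a small error. For smooth $\lambda$, the integrand in $K^\gamma\lambda(x)$ is smooth and periodic in $a$, uniformly for $x\in\Omega$. With $m$ equally spaced directions, the trapezoidal rule therefore reproduces $D\lambda=0$ and $Q\lambda$ up to $O(m^{-N})$ for every $N$.

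### 3.3 Numerical values for water

We take $p=1.77$ and the range $0.0022\,(E/\mathrm{MeV})^{p}$ cm from [Bortfeld, 1997].

Suppose that the dose at a point must be constant for all range errors $|s|<\rho$. By Theorem 2.4 and (3), the highest LET that can be guaranteed there is

$$\frac{\Gamma(\beta)}{\Gamma(\alpha)^2}\,S(2\rho)\approx2.9\,S(2\rho).$$

For $\rho=3$ mm this is about 6.5 keV/µm. A single spread-out Bragg peak attains this value, so further beams cannot improve it. Table 1 shows the price of exceeding the corresponding LETxD.

| Guaranteed LETxD, relative to the constant dose case | 1 | 1.10 | 1.35 | 1.83 |
|---|---|---|---|---|
| Smallest possible dose ratio $H$ | 1 | 1.03 | 1.14 | 1.42 |

Table 1: Points of the Pareto front in Theorem 2.4 for $B=0$ and $y_0/(2\rho)=1,\ 0.8,\ 0.5,\ 0.25$. The values do not depend on $\rho$.

Now consider a uniformly irradiated ball of radius $R$. By Theorem 2.5, the best minimal LET over all beam configurations lies between about $6.59\,S(R)$ and $7.45\,S(R)$. For $R=2$ cm this is about 8.7 to 9.9 keV/µm. For comparison, a single spread-out Bragg peak that ends at the distal surface gives about $2.16\,S(R)$.

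## 4 Discussion

In the Bragg–Kleeman model, changing LET at no dose cost is impossible with fixed beams and possible with arcs. Dose and LETxD are fractional integrals of different orders along the same tracks. A continuous angle variable lets a plan tell these orders apart, as Lemma 3 shows.

The uniqueness for fixed beams is compatible with the gains seen in planning studies. For two or more overlapping beams, the LET freedom in water decays only like $(\log(1/\delta))^{-0.13}$. Close agreement in dose is thus weak evidence of agreement in LET. This is relevant whenever a strict priority is relaxed, whether by a slack or by an approximate domination cone.

The results have several limits. The model omits nuclear interactions, depth-dependent scattering and the saturation of the stopping power at the end of a track, so the values in Section 3.3 are not clinical predictions. Only Theorem 2.2 and Corollary 3.2(i) include Gaussian blur, and only Theorem 2.4 covers heterogeneous anatomy. Range errors are modeled as a common additive shift. The lower bounds in Theorem 2.1 use oscillations that straggling would damp, and they measure a change of LETxD, which need not improve a given objective. Corollary 3.2 gives a strict improvement but no estimate of its size.

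It remains open how large that improvement can be for clinical arc plans, and how much of the exact decoupling survives in heterogeneous tissue.

## References

[Ashby et al., 2024] Ashby, B. S., et al. (2024). Efficient proton transport modelling for proton beam therapy and biological quantification. arXiv:2411.16735.

[Bertolet and Carabe, 2020] Bertolet, A. and Carabe, A. (2020). Proton monoenergetic arc therapy (PMAT) to enhance LETd within the target. *Phys. Med. Biol.*, 65:165006.

[Bortfeld, 1997] Bortfeld, T. (1997). An analytical approximation of the Bragg curve for therapeutic proton beams. *Med. Phys.*, 24:2024–2033.

[Bortfeld and Schlegel, 1996] Bortfeld, T. and Schlegel, W. (1996). An analytical approximation of depth-dose distributions for therapeutic proton beams. *Phys. Med. Biol.*, 41:1331–1339.

[Fredriksson et al., 2023] Fredriksson, A., Glimelius, L., and Bokrantz, R. (2023). The LET trilemma: Conflicts between robust target coverage, uniform dose, and dose-averaged LET in carbon therapy. *Med. Phys.*, 50:7338–7348.

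[Ghosh et al., 2020] Ghosh, T., Salo, M., and Uhlmann, G. (2020). The Calderón problem for the fractional Schrödinger equation. *Anal. PDE*, 13:455–475.

[Grassberger et al., 2011] Grassberger, C., Trofimov, A., Lomax, A., and Paganetti, H. (2011). Variations in linear energy transfer within clinical proton therapy fields and the potential for biological treatment planning. *Int. J. Radiat. Oncol. Biol. Phys.*, 80:1559–1566.

[Hörmander, 1990] Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer, second edition.

[John, 1938] John, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 4:300–322.

[Li et al., 2021] Li, X., et al. (2021). Linear energy transfer incorporated spot-scanning proton arc therapy optimization: a feasibility study. *Front. Oncol.*, 11:698537.

[Rüland and Salo, 2020] Rüland, A. and Salo, M. (2020). The fractional Calderón problem: low regularity and stability. *Nonlinear Anal.*, 193:111529.

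[Samko et al., 1993] Samko, S. G., Kilbas, A. A., and Marichev, O. I. (1993). *Fractional Integrals and Derivatives*. Gordon and Breach.

[Schubert and Teichert, 2023] Schubert, M. and Teichert, K. (2023). Bi-level multi-criteria optimization to include linear energy transfer into proton treatment planning. Preprint, September 30, 2023.

[Unkelbach et al., 2016] Unkelbach, J., Botas, P., Giantsoudi, D., Gorissen, B. L., and Paganetti, H. (2016). Reoptimization of intensity modulated proton therapy plans based on linear energy transfer. *Int. J. Radiat. Oncol. Biol. Phys.*, 96:1097–1106.

[Wilkens and Oelfke, 2003] Wilkens, J. J. and Oelfke, U. (2003). Analytical linear energy transfer calculations for proton therapy. *Med. Phys.*, 30:806–815.

## 5 Appendix

### 5.1 Proof of Lemma 1

*Proof.* (a) The integral converges absolutely. By scaling, both it and its absolute version are constant multiples of $t^{\beta-1}$. The Laplace transform in $t$ of the right-hand side is

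$$\frac{\kappa}{\Gamma(\alpha)}\,z^{-\alpha}\int_0^\infty(1-e^{-zs})s^{-1-\kappa}ds=z^{\kappa-\alpha}=z^{-\beta}.$$

This is the Laplace transform of $k_\beta$.

(b) Substitute $v=\dfrac{(z-w)(y-y_0)}{(y_0-z)(y-w)}$. The integral becomes

$$k_\kappa(y-w)\,\frac{\sin\pi\kappa}{\pi}\int_0^\infty\frac{v^{\kappa-1}}{1+v}\,dv=k_\kappa(y-w).$$

(c) Substitute $v=\dfrac{(h+z)(h-s)}{(h-z)(h+s)}$. The integral becomes

$$\frac{(2h)^{-\kappa}(h^2-s^2)^{-\alpha/2}}{\Gamma(\kappa)}\int_0^1v^{\alpha/2-1}(1-v)^{\kappa-1}dv.$$

Evaluate the beta integral and use $\alpha/2+\kappa=1-\alpha/2$. $\square$

### 5.2 Proof of Lemma 4

*Proof.* Since $X$ and $Y$ commute, the term $X^2Y\psi_2$ can be absorbed into $Y\psi_1$. It thus suffices to write $\nu=Y\psi_1+X\partial_a\psi_2$.

Use the coordinates $x=u\theta+v\theta'+(0,0,z)$, and let

$$W=\{(\theta(a)\cdot x,\ x_3,\ a):x\in\operatorname{int}T,\ a\in I\}.$$

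This set is open, and its sections in $u$ are intervals. For a smooth signed plan $\psi$, put $\psi^{[l]}(u,z,a)=\int v^l\psi\,dv$.

In these coordinates, $X=\partial_u$ and $Y=\partial_v$. The derivative in $a$ at fixed $x$ becomes $\partial_a-u\partial_v+v\partial_u$. Hence

$$(X\partial_a\psi)^{[0]}=\partial_u\big(\partial_a\psi^{[0]}+\partial_u\psi^{[1]}\big). \tag{11}$$

By the first balance condition, $\nu^{[0]}=\partial_uf$ with $f\in C_c^\infty(W)$. By the second, $\iint f\,du\,da=0$ for each $z$. As $I$ is connected, $\int f\,du=\partial_ag$ for a smooth function $g(z,a)$ that has compact support in $a\in I$. We take $g=0$ at the heights $z$ where $\nu$ vanishes identically.

Choose a segment $z\mapsto x_0(z)$ in $\operatorname{int}T$, parametrized by height, that covers all heights in the support of $\nu$. Let $b$ be a smooth bump with integral 1 and sufficiently small support around $0$. Then

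$$f_0=g(z,a)\,b\big(u-\theta(a)\cdot x_0(z)\big)$$

belongs to $C_c^\infty(W)$, and $\int(f-\partial_af_0)\,du=0$. Therefore $f=\partial_af_0+\partial_uf_1$ with $f_1\in C_c^\infty(W)$.

There is a smooth signed plan $\psi_2$ with $\psi_2^{[0]}=f_0$ and $\psi_2^{[1]}=f_1$. Indeed, near each point of $W$, a fixed interval of values of $v$ gives points in $\operatorname{int}T$. On this interval, choose two smooth compactly supported functions whose zeroth and first moments are $(1,0)$ and $(0,1)$. Multiply them by $f_0$ and $f_1$, and combine the local solutions by a partition of unity on $W$.

By (11), $\nu-X\partial_a\psi_2$ has integral zero along every line in direction $\theta'$. Let $\psi_1$ be its primitive in $v$ that vanishes at $v=-\infty$. It is smooth, and by convexity of $T$ it has compact support in $\operatorname{int}T\times I$. $\square$
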